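# Optimal Dimension for Modeling Directed Graphs via Binary Code Box Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Binary code box embeddings can model every directed graph, including graphs with cycles. For $n$ vertices and maximum degree $\Delta$, the constructions of Zhang et al. use $O(\Delta\log n)$ dimensions with global codes and $O(n^2)$ with per-vertex codes. Recent boxicity bounds lower the first figure to $O(\kappa\log\Delta)$, where $\kappa\le\Delta$ is the degeneracy. We prove that $O(\kappa)$ dimensions suffice in both models, at all temperatures, and that this is optimal up to a constant factor. With two global codes we also prove the bound $O(\Delta\log(2n/\Delta)/\log n)$, which is optimal for hard boxes with binary codes for all $n$ and $\Delta$. In particular, two global codes model every directed graph in $O(n/\log n)$ dimensions, while per-vertex codes and vector embeddings need $\Omega(n)$ dimensions for almost every tournament.

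## 1 Introduction

A box embedding assigns an axis-parallel box to each vertex of a directed graph, and predicts an edge $(u,v)$ when the box of $u$ covers enough of the box of $v$. Boratko et al. [5] showed that such embeddings model every directed acyclic graph (DAG). Zhang, Boratko, Musco and McCallum [20] showed that they fail on chordless directed cycles, and repaired this with codes that switch dimensions on and off. The codes are either global (GBC-Box) or attached to vertices (VBC-Box). Their main results, Theorems 5 and 6 of [20], say that both variants model all directed graphs.

Zhang et al. remark that their dimension bounds are far from optimal. One route to better bounds is boxicity, which was recently bounded by Groenland et al. [11] and by Majumder and Mathew [15]. That route cannot go below order $\Delta\log\Delta$ for sparse graphs or order $n$ for dense ones, since it only uses whether two boxes meet.

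In this work we use the volumes of the intersections. Let $\kappa$ and $\Delta$ be the degeneracy and maximum degree of the underlying undirected graph, and put
$$D(n,\Delta)=\frac{\Delta\log(2n/\Delta)}{\log n}\ \le\ \min\Big\{2\Delta,\ \frac{n}{\log n}\Big\}.$$

| Model | Zhang et al. [20] | Using [15, 17] | This paper |
|---|---|---|---|
| GBC-Box, two codes | $O(\Delta\log n)$ | $O(\min\{\kappa\log\Delta,\ n\})$ | $O(\min\{\kappa,\ D(n,\Delta)\})$ |
| VBC-Box | $O(n^2)$ | – | $\min\{35\kappa,\ n\}$ |

Our contributions are the following.

- We prove the upper bounds in the table at all temperatures (Theorems 2 and 3). The first also holds for DAGs without any codes (Theorem 1).
- We prove lower bounds of the same order. For *every* undirected graph, the hardest directed graph on it has VBC-Box dimension $\Theta(\kappa)$ (Theorem 4). For GBC-Box, the bound $O(\kappa)$ is optimal at all temperatures, and the bound $O(D(n,\Delta))$ is optimal for hard boxes with discrete codes (Theorem 6).
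- We separate global codes from per-vertex codes and from vector embeddings by a factor of order $\log n$ on almost all tournaments (Corollary 5).

## 2 Background

Let $G=(\mathcal V,\mathcal E)$ be a directed graph on $n\ge2$ vertices with no loops or repeated edges. Opposite edges are allowed. Its underlying undirected graph is $H$. The *degeneracy* of $H$ is the least $\kappa$ for which the vertices can be ordered so that each has at most $\kappa$ earlier neighbors, called its *parents*. It equals the largest minimum degree of a subgraph. The degeneracy and degrees of $G$ are those of $H$. In our upper bounds, $\kappa\ge1$ and $1\le\Delta<n$ may be any integers bounding the degeneracy and the maximum degree.

An energy $\mathrm E$ and a threshold $T>0$ *model* $G$ if, for all distinct $u,v$, we have $(u,v)\in\mathcal E$ exactly when $\mathrm E(u,v)<T$. They model $G$ *strictly* if, in addition, no such pair has energy $T$. Logarithms are natural, $[P]$ is the indicator of a statement $P$, and $x_+=\max(x,0)$.

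### 2.1 Boxicity

The boxicity of an undirected graph is the least $d$ for which it is the intersection graph of axis-parallel boxes in $\mathbb R^d$. It is at most $n/2$ [17]. It is also $O(\Delta\log\Delta)$ [11], and more precisely $O(\kappa\log\Delta)$ for $\Delta\geq2$ [15].

### 2.2 Box Embeddings

We use the models of [20]. Let $\mathrm{LSE}_t(a,b)=t\log(e^{a/t}+e^{b/t})$ for $t>0$, and $\mathrm{LSE}_0=\max$. In dimension $i$, vertex $v$ has endpoints $\phi(v)_i=(\phi(v)_i^-,\phi(v)_i^+)$. For temperatures $\tau,\nu\ge0$, define
$$F(x,y)=\frac{\mathrm{LSE}_\nu\big(-\mathrm{LSE}_\tau(-x^+,-y^+)-\mathrm{LSE}_\tau(x^-,y^-),\,0\big)}{\mathrm{LSE}_\nu(y^+-y^-,\,0)},\qquad \mathrm E_i(u,v)=-\log F(\phi(u)_i,\phi(v)_i).$$
When $\nu=0$, intervals must have positive length. The case $\tau=\nu=0$ is that of *hard boxes*, where $\mathrm E_i(u,v)=\log\big(|I_v|/|I_u\cap I_v|\big)$ for the intervals $I_u,I_v$ in dimension $i$.

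Given $k$ global codes $B\in[0,1]^{d\times k}$, or per-vertex codes $c_i(v)\in[0,1]$, the three energies are
$$\mathrm E_{\text{G-Box}}=\sum_{i=1}^d\mathrm E_i,\qquad \mathrm E_{\text{GBC-Box}}=\min_{j\le k}\sum_{i=1}^dB_{ij}\mathrm E_i,\qquad \mathrm E_{\text{VBC-Box}}(u,v)=\sum_{i=1}^dc_i(u)c_i(v)\mathrm E_i(u,v),$$
with $0\cdot\infty=0$. In the last two models, dimensions with zero codes can always be added.

## 3 Existing Representational Capacity and Limitations

### 3.1 Representational Capacity

If the underlying graph of a DAG has boxicity $b$, then $b+1$ dimensions suffice. Enlarge the boxes slightly, so that exactly the adjacent pairs have finite energy. Then add a dimension of nested intervals that penalizes pairs going against a topological order. The use of boxicity for DAGs goes back to [5].

Zhang et al. split a directed graph into two DAGs and give each its own code. Together with Section 2.1, this gives the middle column of bounds in the table. For VBC-Box they use one dimension per pair of vertices. Their refinement by feedback vertex sets [20, Theorem 8] is still quadratic in the worst case.

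The following scaling argument, taken from [20, Appendix B], lets us work with hard boxes.

**Lemma 1.** *Suppose hard boxes model $G$ strictly in one of the three models. Then, for any $\tau,\nu\ge0$, the same codes and threshold model $G$ once all endpoints are multiplied by a large enough constant.*

*Proof.* Since $\mathrm{LSE}_t(Ma,Mb)=M\,\mathrm{LSE}_{t/M}(a,b)$, multiplying the endpoints by $M$ has the same effect on $F$ as dividing the temperatures by $M$. As $M\to\infty$, each score therefore tends to its hard value. For fixed codes, $e^{-\mathrm E}$ is continuous in the scores, so the finitely many strict inequalities persist. □

### 3.2 Limitations of Boxicity and of Vectors

Boxicity can be $\Omega(\Delta\log\Delta)$ [1, 8] and can equal $\lfloor n/2\rfloor$ [17]. Hence no boxicity bound gives $O(\kappa)$, $O(\Delta)$ or $o(n)$.

One could instead try to imitate source and target vectors, which need only $O(\Delta)$ dimensions [2, 6]. However, vectors need $\Omega(n)$ dimensions in the worst case [2], so this cannot give $o(n)$ either.

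## 4 Method

### 4.1 Motivation

When interval endpoints lie at very different scales, the energy is close to a piecewise linear function of their logarithms. Both convex and concave breakpoints can occur. We combine three dimensions into a second difference, which tests whether two integers are equal. With this test, many vertices can each look up a set of neighbors at the same time. The test leaves unwanted terms, but for a partition of $\mathcal V$ into $r$ parts they can all be cancelled together in $O(r)$ dimensions.

Equality patterns are known as blocky matrices [12], and their relation to piecewise linear circuits is discussed in [13]. Saving a logarithmic factor by listing all patterns on small groups is an idea of Lupanov [14]; see Pudlák and Rödl [16] for equality patterns. Our task is to realize such decompositions with boxes, whose energies cannot be subtracted and which use the same parameters for a vertex as source and as target.

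### 4.2 Definition

For $\alpha,\beta:\mathcal V\to\mathbb R$, let
$$K_{\alpha,\beta}(u,v)=\max(\alpha_v,\beta_v)-\max\big(\min(\alpha_u,\alpha_v),\ \min(\beta_u,\beta_v)\big).$$
A sum of $d$ such functions is a *tropical energy of width $d$*.

For $L>0$, give $v$ the interval $[-e^{L\beta_v},e^{L\alpha_v}]$. Since $0\le\log(e^a+e^b)-\max(a,b)\le\log2$, its hard energy is within $\log 2$ of $LK_{\alpha,\beta}$. Thus, for any tropical energy $K$ of width $d$ and any $L>0$, there are hard boxes in dimension $d$ with
$$|\mathrm E_{\text{G-Box}}-LK|\le d\log2. \tag{1}$$

**Lemma 2.** *Let $\lambda:\mathcal V\to\mathbb R$, $p:\mathcal V\to\mathbb R_{\ge0}$ and $U\subseteq\mathcal V$. The following are tropical energies of width one:*

- *(a) $(\lambda_v-\lambda_u)_+$;*
- *(b) $\min(p_u,p_v)\,[\text{exactly one of }u,v\text{ is in }U]$;*
- *(c) $\max(p_u,p_v)\,[u\in U\text{ or }v\in U]-p_v[v\in U]$.*

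*Proof.* For (a), take $\alpha=\beta=\lambda$. For (b), take $(\alpha,\beta)=(-p,0)$ on $U$ and $(0,-p)$ off $U$.

For (c), take $\alpha=-p$, with $\beta=-\max_wp_w$ on $U$ and $\beta=0$ off $U$. Then $\max(\alpha_v,\beta_v)=-p_v[v\in U]$. The second maximum in $K_{\alpha,\beta}$ is $-\max(p_u,p_v)$ if $u$ or $v$ is in $U$, and $0$ otherwise. □

Fix a partition $\mathcal V=V_1\cup\dots\cup V_r$, and let $\pi_v$ be the index of the part containing $v$. A *cross pair* is a pair with $\pi_u\ne\pi_v$. A function $R(u,v)$ is *separable* if, on each $V_a\times V_b$ with $a\ne b$, it is a function of $u$ plus a function of $v$. These two functions may depend on $(a,b)$. Separable functions form a vector space.

Fix also positive integer *labels* $g_v$ such that $g_u<g_v$ whenever $\pi_u<\pi_v$. A *lookup* consists of a union of parts $U$, a set $S\subseteq U$, and an integer $q_y\ge0$ for each $y\notin U$. It defines a symmetric function $\Lambda$ by
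$$\Lambda(x,y)=\Lambda(y,x)=[x\in S]\,[g_x=q_y]\qquad(x\in U,\ y\notin U),$$
with $\Lambda=0$ on all other pairs.

**Lemma 3.** *For each lookup $\Lambda$ there is a tropical energy $K$ of width three such that $K+\Lambda$ is separable.*

*Proof.* Let $s_x=[x\in S]$. Add three functions from Lemma 2, all using the set $U$:

- type (b), with $p=g+s$ on $U$ and $p=q$ off $U$;
- type (b), with $p=g-s$ on $U$ and $p=q$ off $U$;
- type (c), with $p=2g$ on $U$ and $p=2q$ off $U$.

The term $-p_v[v\in U]$ in (c) is separable, so we may ignore it. For a pair consisting of $x\in U$ and $y\notin U$, in either order, the remaining sum is
$$\min(g_x+s_x,q_y)+\min(g_x-s_x,q_y)+2\max(g_x,q_y)=2g_x+2q_y-s_x[g_x=q_y].$$
The identity follows by checking the cases $q_y\le g_x-1$, $q_y=g_x$ and $q_y\ge g_x+1$.

If neither vertex is in $U$, the sum is $0$. If both are in $U$, it is $2\max(g_u,g_v)$, which on a cross pair is twice the label of the vertex in the later part. Since $U$ is a union of parts, each $V_a\times V_b$ falls entirely into one of these cases. □

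An *$(r,N)$-cover* of $H$ consists of a partition into $r$ parts, labels, and lookups $\Lambda_1,\dots,\Lambda_N$ such that:

1. each part is a clique or an independent set of $H$;
2. a cross pair is adjacent in $H$ if and only if $\sum_i\Lambda_i\ge1$ on it.

### 4.3 Representational Capacity

We first turn covers into boxes.

**Proposition 1.** *Suppose $H$ has an $(r,N)$-cover. For every sufficiently large $T$, there are hard boxes in dimension at most $3N+2r+2$ such that $\mathrm E_{\text{G-Box}}(u,v)<T$ when $u,v$ are adjacent, and $\mathrm E_{\text{G-Box}}(u,v)>T$ for all other distinct $u,v$.*

*Proof.* Let $A=\sum_i\Lambda_i$. Lemma 3 gives a tropical energy $K$ of width $3N$ with $K+A$ separable.

*Step 1: make the energy symmetric.* We have $K(u,v)-K(v,u)=\gamma_v-\gamma_u$, where $\gamma_v$ is the sum of the terms $\max(\alpha_v,\beta_v)$. Choose $M>\max\gamma-\min\gamma$. Add to $K$ the two functions of type (a) with $\lambda=M\pi-\gamma$ and $\lambda=-M\pi$, and call the result $K_1$.

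Since $x_+-(-x)_+=x$, the function $K_1$ is symmetric. For both choices of $\lambda$, the sign of $\lambda_v-\lambda_u$ is constant on each $V_a\times V_b$ with $a\ne b$. So both added functions are separable.

*Step 2: cancel the separable terms.* The function $R=K_1+A$ is symmetric and separable. Decompose it on $V_a\times V_b$ for each $a<b$, and use symmetry for the reversed pairs. This gives numbers $f(u,b)$, for $u\notin V_b$, such that
$$R(u,v)=f(u,\pi_v)+f(v,\pi_u)\quad\text{on cross pairs}.$$
Choose $C\ge1$ with $C\ge2\max f$ and $C\ge1+\max K_1$. For each $b$, add a function of type (b) with $U=V_b$. Set $p_u=C/2-f(u,b)$ off $V_b$, and let $p$ on $V_b$ be at least all these values.

These $r$ functions sum to $C-R$ on cross pairs and vanish inside parts. We obtain a tropical energy $K_2$ of width $3N+r+2$. It equals $C-A$ on cross pairs and is at most $C-1$ inside parts.

*Step 3: exclude pairs inside independent parts.* For each independent part, use one further dimension. Give its vertices disjoint unit intervals inside $[0,2n]$, and give all other vertices $[0,2n]$. This dimension has infinite energy on pairs in that part, and energy at most $\log(2n)$ on other pairs.

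Now realize $K_2$ by (1), with $L=T/(C-\frac12)$. Put $\eta=(3N+r+2)\log2+r\log(2n)$, which does not depend on $T$. Adjacent pairs have energy at most $T-L/2+\eta$. Nonadjacent cross pairs have energy at least $T+L/2-\eta$. The remaining nonadjacent pairs have infinite energy. Any $T$ with $L>2\eta$ works. □

Next we construct covers.

**Lemma 4.** *The graph $H$ has an $(r,N)$-cover with $r\le\kappa+1$ and $N\le8\kappa-4$, in which all parts are independent and $\sum_i\Lambda_i$ is the adjacency matrix of $H$. Its sets $U_i$ satisfy*
$$|\{i:\ u\in U_i,\ v\notin U_i\}|\ge\kappa\quad\text{for every cross pair }(u,v). \tag{2}$$

*Proof.* Greedy coloring along a degeneracy order gives $r\le\kappa+1$ independent parts. Choose the labels $g_v$ to be distinct.

Let $N=2^\ell$ be the least power of two that is at least $4\kappa$. Then $N\le8\kappa-4$. Assign distinct nonzero vectors of $\mathbb F_2^\ell$ to the parts. For $i\in\mathbb F_2^\ell$, let $U_i=S_i$ be the union of the parts whose vector has inner product $1$ with $i$. Two distinct nonzero vectors over $\mathbb F_2$ are linearly independent, so the count in (2) is $N/4\ge\kappa$.

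By (2), each vertex $v$ can greedily assign distinct indices to its parents, so that the index $i$ of a parent $u$ has $u\in U_i$ and $v\notin U_i$. In that lookup, set $q_v=g_u$. Set all remaining values of $q$ to $0$. Each edge is covered exactly once, and no other pair is covered. □

**Lemma 5.** *The graph $H$ has an $(r,N)$-cover with $r+N=O(D(n,\Delta))$.*

The proof is in Appendix A. All implied constants in our dimension bounds are absolute.

**Theorem 1.** *For any $\tau,\nu\ge0$, G-Box models every DAG in dimension at most $\min\{26\kappa,\ O(D(n,\Delta))\}$. With hard boxes, the DAG can be modeled strictly with any sufficiently large threshold.*

*Proof.* Apply Proposition 1 to the cover from Lemma 4 or Lemma 5. Number the vertices $1,\dots,n$ in topological order, and add a dimension in which $v$ has the interval $[0,e^{-2Tv}]$. Its energy is $2T(u-v)_+$. Thus the total energy is below $T$ for adjacent pairs with $u<v$, and above $T$ for all other pairs.

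The dimension is at most $3N+2r+3$. For the cover of Lemma 4, this is at most $26\kappa$. Lemma 1 gives the result at all temperatures. □

**Theorem 2.** *Let $G$ be any directed graph, $k\ge2$ and $\tau,\nu\ge0$. Then GBC-Box models $G$ with codes $B\in\{0,1\}^{d\times k}$ in dimension*
$$d\le\min\left\{52\kappa,\ \ O\!\left(\frac{\Delta\log(2n/\Delta)}{\log n}\right)\right\}.$$
*In particular, $d=O(n/\log n)$ always suffices.*

*Proof.* As in [20], order the vertices and split $\mathcal E$ into forward and backward edges. Both resulting DAGs have degeneracy at most $\kappa$ and maximum degree at most $\Delta$. Theorem 1 models both strictly by hard boxes with a common threshold.

Concatenate the two embeddings, and let each of two codes select one of them. If $k>2$, repeat a code. The minimum of the two energies models $G$ strictly, and Lemma 1 applies. □

**Theorem 3.** *For any $\tau,\nu\ge0$, VBC-Box models every directed graph in dimension at most $\min\{35\kappa,\ n\}$.*

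The proof is in Appendix B. The lookups of Lemma 4 put all adjacent pairs at the threshold, and the codes then move each ordered pair to the correct side.

## 5 Lower Bounds

We use the following theorem of Warren [18]. If $m\ge p$, then $m$ real polynomials of degree at most $\delta$ in $p$ variables realize at most
$$(4e\delta m/p)^p \tag{3}$$
sign vectors in $\{+,-\}^m$. The same bound holds for the number of possible sets of polynomials that are positive at a point. To see this, choose one witness point for each set and subtract a sufficiently small positive constant from every polynomial. Counting sign patterns in this way is standard for vector embeddings [2, 3].

### 5.1 Per-Vertex Codes

Let $\lambda_i(v)=\log\mathrm{LSE}_\nu(\phi(v)_i^+-\phi(v)_i^-,0)$. Suppose a VBC-Box embedding models an edge $(u,v)$ whose reverse is absent. The numerator of $F$ is symmetric, and it is positive in every dimension with $c_i(u)c_i(v)>0$, because $\mathrm E(u,v)$ is finite. Hence
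$$0>\mathrm E(u,v)-\mathrm E(v,u)=\sum_{i=1}^dc_i(u)c_i(v)\big(\lambda_i(v)-\lambda_i(u)\big). \tag{4}$$
This extends the identity that [20] uses to rule out cycles in G-Box.

**Theorem 4.** *Let $H$ have degeneracy exactly $\kappa\ge1$. At most a fraction $(e/4)^{\kappa^2/16}$ of the orientations of $H$ can be modeled by VBC-Box in dimension $d\le\kappa/32$, over all codes, temperatures and thresholds.*

*Proof.* By padding, we may assume $d=\lfloor\kappa/32\rfloor\ge1$. Take a subgraph of minimum degree $\kappa$, with $n'$ vertices and $m\ge\kappa n'/2\ge\kappa^2/2$ edges.

Put $x_v=(c_i(v))_i$ and $y_v=(c_i(v)\lambda_i(v))_i$. The right side of (4) equals $\langle x_u,y_v\rangle-\langle x_v,y_u\rangle$. So the orientation of the subgraph is determined by the signs of $m$ quadratic polynomials in $p=2dn'\le m/8$ variables.

The bound $(8em/p)^p$ from (3) increases with $p$ in this range, so it is at most $(64e)^{m/8}$. Dividing by the number $2^m$ of orientations of the subgraph gives $(e/4)^{m/8}\le(e/4)^{\kappa^2/16}$. □

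In other words, Theorem 3 is optimal up to a constant factor on every underlying graph.

**Corollary 5.** *GBC-Box with two codes models every tournament in $O(n/\log n)$ dimensions. Almost every tournament needs more than $(n-1)/32$ dimensions in VBC-Box, and also in the model that thresholds an inner product $\langle x_u,y_v\rangle$ of source and target vectors.*

*Proof.* Apply Theorems 2 and 4 to the complete graph. In the vector model, the orientation is again determined by the signs of $\langle x_u,y_v\rangle-\langle x_v,y_u\rangle$, so the same count applies. □

The $35\kappa$ construction uses codes strictly between $0$ and $1$, as the model allows. This is necessary.

**Proposition 2.** *For every $d$, some directed graph of degeneracy at most $3$ cannot be modeled by VBC-Box in dimension $d$ with codes in $\{0,1\}$.*

*Proof.* Take a large ordered set $X$. For each $b\in X$ and each pair $\{a,a'\}\subseteq X\setminus\{b\}$, add a vertex $w$ with edges $(a,w)$, $(a',w)$ and $(w,b)$.

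Suppose there is an embedding with codes in $\{0,1\}$. For $J\subseteq\{1,\dots,d\}$, let $\gamma_J=\sum_{i\in J}\lambda_i$. Apply the pigeonhole principle, and then the monotone subsequence theorem [9] once for each $J$. If $X$ is large enough, this gives $a<b<a'$ with identical codes on which every $\gamma_J$ is weakly monotone.

Let $w$ be the vertex added for $b$ and $\{a,a'\}$, and let $J=\{i:c_i(a)=c_i(w)=1\}$. By (4),
$$\gamma_J(b)<\gamma_J(w)<\min(\gamma_J(a),\gamma_J(a')).$$
This contradicts monotonicity. □

### 5.2 Global Codes

**Theorem 6.**

*(i) For all $\kappa,k\ge1$, some DAG of degeneracy at most $\kappa$ requires dimension at least $\kappa/2$ in GBC-Box with $k$ codes. This holds for arbitrary real codes, temperatures and thresholds.*

*(ii) For all $1\le\Delta<n$, some DAG with $n$ vertices and maximum degree at most $\Delta$ requires dimension $\Omega(D(n,\Delta))$ in GBC-Box with hard boxes and at most $n$ binary codes. The same holds if the code entries may be multiples of $1/Q$, for any positive integer $Q\le n$.*

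The proof is in Appendix C. Since G-Box is the case of a single all-ones code, these bounds apply to Theorem 1 as well as Theorem 2.

### 5.3 Limitations

Theorem 6(ii) does not cover positive temperatures or arbitrary real global codes. In those settings we prove optimality only in terms of $\kappa$. The constants are not optimized. Our constructions use endpoints at widely different scales, and we make no claim that gradient descent finds them.

## 6 Conclusion

Both kinds of binary code box embedding model arbitrary directed graphs in dimension linear in the degeneracy, and no smaller order is possible. On dense graphs the two models differ. Per-vertex codes need $\Theta(n)$ dimensions in the worst case, while two global codes need only $O(n/\log n)$.

## References

[1] A. Adiga, D. Bhowmick, and L. S. Chandran. Boxicity and poset dimension. *SIAM J. Discrete Math.*, 25:1687–1698, 2011.

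[2] N. Alon, P. Frankl, and V. Rödl. Geometrical realization of set systems and probabilistic communication complexity. *FOCS*, 1985.

[3] P. Angelini, S. Cornelsen, C. Haase, M. Hoffmann, E. Katsanou, F. Montecchiani, R. Steiner, and A. Symvonis. Geometric realizations of dichotomous ordinal graphs. arXiv:2503.07361, 2025.

[4] M. Aschenbrenner, A. Dolich, D. Haskell, D. Macpherson, and S. Starchenko. Vapnik–Chervonenkis density in some theories without the independence property, I. *Trans. Amer. Math. Soc.*, 368, 2016. arXiv:1109.5438.

[5] M. Boratko, D. Zhang, N. Monath, L. Vilnis, K. Clarkson, and A. McCallum. Capacity and bias of learned geometric embeddings for directed graphs. *NeurIPS*, 2021.

[6] S. Chanpuriya, C. Musco, K. Sotiropoulos, and C. E. Tsourakakis. Node embeddings and exact low-rank representations of complex networks. *NeurIPS*, 2020.

[7] P. Erdős and J. Gimbel. Some problems and results in cochromatic theory. *Ann. Discrete Math.*, 55:261–264, 1993.

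[8] P. Erdős, H. A. Kierstead, and W. T. Trotter. The dimension of random ordered sets. *Random Structures Algorithms*, 2:253–275, 1991.

[9] P. Erdős and G. Szekeres. A combinatorial problem in geometry. *Compositio Math.*, 2:463–470, 1935.

[10] P. Erdős and E. Szemerédi. On a Ramsey type theorem. *Period. Math. Hungar.*, 2:295–299, 1972.

[11] C. Groenland, R. Montgomery, R. Nenadov, and L. Sauermann. Poset dimension and maximum comparability degree. arXiv:2609.17344, 2026.

[12] L. Hambardzumyan, H. Hatami, and P. Hatami. Dimension-free bounds and structural results in communication complexity. *Israel J. Math.*, 253, 2023.

[13] L. Hambardzumyan, K. Myasnikov, A. Riazanov, M. Shirley, and A. Shraibman. Spiky rank and its applications to rigidity and circuits. arXiv:2602.23503, 2026.

[14] O. B. Lupanov. On rectifier and switching-and-rectifier schemes. *Dokl. Akad. Nauk SSSR*, 111:1171–1174, 1956.

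[15] A. Majumder and R. Mathew. Boxicity, degeneracy, and maximum degree. arXiv:2612.15225, 2026.

[16] P. Pudlák and V. Rödl. Some combinatorial-algebraic problems from complexity theory. *Discrete Math.*, 136:253–279, 1994.

[17] F. S. Roberts. On the boxicity and cubicity of a graph. *Recent Progress in Combinatorics*, 301–310, 1969.

[18] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 133:167–178, 1968.

[19] A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.*, 9:1051–1094, 1996.

[20] D. Zhang, M. Boratko, C. Musco, and A. McCallum. Modeling transitivity and cyclicity in directed graphs via binary code box embeddings. *NeurIPS*, 2022.

## A Covers of Dense Graphs

We prove Lemma 5. Put
$$\rho=n/\Delta>1,\qquad h=\left\lfloor\frac{\log n}{10\log(9\rho)}\right\rfloor .$$
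Note that $\log(9\rho)\le4\log(2\rho)$. If $h=0$, or if $n$ is below an absolute constant, then $D(n,\Delta)=\Omega(\Delta)$, and Lemma 4 with $\kappa=\Delta$ suffices.

So assume that $h\ge1$ and that $n$ is large. Set $w=\Delta/h$ and $t=\lceil\rho h\rceil$. From $\rho h\le(9\rho)^h\le n^{1/10}$ and $h\ge\log n/(20\log(9\rho))$, we get
$$n^{9/10}\le w\le80\,D(n,\Delta),\qquad n/t\le w.$$
Since $t+h\le3\rho h$, we also have
$$\sum_{j\le h}\binom tj\le\binom{t+h}{h}\le(3e\rho)^h\le n^{1/10}. \tag{5}$$
It suffices to find a cover with $r\le6w$ and $N=\lceil32w\rceil$.

The first step adapts the exchange argument of Erdős and Szemerédi [10]. For $\Delta$ of order $n$, it gives the known $O(n/\log n)$ bound on the cochromatic number [7].

**Lemma 6.** *There is a partition of $\mathcal V$ into at most $6w$ cliques and independent sets, each of size at most $t$.*

*Proof.* Remove disjoint cliques of size $t$ for as long as possible. This gives at most $w$ parts. In the remaining graph, choose $r_0=\lceil3w\rceil$ disjoint independent sets, possibly empty, of maximum total size. Let $Y$ be the set of vertices still uncovered. We claim that $|Y|\le3n^{1/5}$, and may assume $Y\ne\emptyset$.

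Call a chosen independent set *good* for $y\in Y$ if it has at most $t$ vertices and contains fewer than $h$ neighbors of $y$. At most $n/t\le w$ sets fail the first condition, and at most $\Delta/h=w$ fail the second. So at least $r_0/3$ sets are good for each $y$. Some set $I$ is therefore good for at least $|Y|/3$ vertices.

By (5), there is a set $X\subseteq Y$ with $|X|\ge|Y|/(3n^{1/10})$ whose vertices all have the same neighborhood $I'$ in $I$, where $|I'|<h$. If $X$ contained an independent set $J$ of size $h$, replacing $I$ by $(I\setminus I')\cup J$ would increase the total size. Thus $X$ has no independent set of size $h$. It also has no clique of size $t$. The Erdős–Szekeres bound on Ramsey numbers [9] gives
$$|X|<\binom{t+h-2}{h-1}\le n^{1/10},$$
which proves the claim.

Make each vertex of $Y$ a part, and cut the chosen independent sets into at most $r_0+n/t$ pieces of size at most $t$. The number of parts is at most $5w+1+3n^{1/5}\le6w$. □

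*Proof of Lemma 5.* Use this partition, with labels $g=\pi$.

For each vertex $v$ and each $b\ne\pi_v$, split the neighbors of $v$ in $V_b$ into as few nonempty sets $X$ of size at most $h$ as possible. Call each resulting pair $(b,X)$ a *request* of $v$. The number of requests of $v$ is at most $\Delta/h+r\le7w$, and also at most $n$.

For each $i\le N$ and each part $V_b$, make two choices, all independently:

- include $V_b$ in $U_i$ with probability $1/2$;
- choose $S_{i,b}$ uniformly among the subsets of $V_b$ of size at most $h$.

Let $S_i$ be the union of the sets $S_{i,b}$ with $V_b\subseteq U_i$. Say that index $i$ *serves* the request $(b,X)$ of $v$ if $v\notin U_i$, $V_b\subseteq U_i$ and $S_{i,b}=X$.

Fix $v$. We try to assign distinct serving indices to its requests. First reveal the choices for the part containing $v$. By Hoeffding's inequality, at least $N/4\ge8w$ indices have $v\notin U_i$, except with probability at most $e^{-N/8}$.

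Now reveal the other parts one at a time, assigning indices to the requests in each part as it is revealed. Before $V_b$ is revealed, at least $w$ indices with $v\notin U_i$ are unused. By (5), each of them independently serves a given request $(b,X)$ with probability at least $1/(2n^{1/10})$. The probability that none does is at most $\exp(-n^{4/5}/2)$. Different requests of $v$ in $V_b$ have different sets $X$, so they never compete for an index.

The probability that the procedure fails for some vertex is at most
$$ne^{-N/8}+n^2\exp(-n^{4/5}/2)<1.$$
Fix a successful outcome. In lookup $i$, set $q_v=b$ if $i$ was assigned to a request $(b,X)$ of $v$, and set $q_v=0$ for all other $v\notin U_i$. In the first case, the lookup joins $v$ to exactly the vertices of $X$. Hence the lookups cover all adjacent cross pairs and no other pairs. □

## B Dimension Bound for VBC-Box

We prove Theorem 3. For $U\subseteq\mathcal V$ and $x:\mathcal V\to\mathbb R_{\ge0}$, call
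$$x_ux_v\,[u\in U,\ v\notin U]$$
a *product term*. Each product term is exactly the energy of one hard VBC-Box dimension. Indeed, choose $M>\max x^2$, use the interval $[0,1]$ on $U$ and $[0,e^M]$ off $U$, and take codes $x_v/\sqrt M$. A positive multiple of a product term is again a product term.

For the bound $d\le n$, use one product term for each vertex $a$. Take $U=\{a\}$, $x_a=1$, and $x_v=[(a,v)\notin\mathcal E]$ for $v\ne a$. These terms sum to $[(u,v)\notin\mathcal E]$, so $T=1/2$ models $G$ strictly and Lemma 1 applies.

For the bound $d\le35\kappa$, fix the cover from Lemma 4. The next lemma chooses vectors one at a time along a degeneracy order, as is done for distance constraints in [3].

**Lemma 7.** *There are vectors $z_v\in\mathbb R^N$ such that, on pairs adjacent in $H$, the function*
$$Z(u,v)=\sum_{i=1}^Nz_{u,i}z_{v,i}\,[u\in U_i,\ v\notin U_i]$$
*is negative when $(u,v)\in\mathcal E$ and positive otherwise.*

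*Proof.* Choose the vectors in degeneracy order, keeping all their entries algebraically independent over $\mathbb Q$. Suppose $v$ has parents $u_1,\dots,u_p$, where $p\le\kappa$. The $2p$ quantities $Z(u_j,v)$ and $Z(v,u_j)$ are linear forms in $z_v$.

The forms $Z(u_j,v)$ use only coordinates $i$ with $v\notin U_i$. By (2), each row of their coefficient matrix has at least $\kappa$ nonzero entries. We can therefore choose one nonzero entry per row, in distinct columns. The nonzero entries of the matrix are distinct members of an algebraically independent set, so the minor on these columns is nonzero. These $p$ forms are thus linearly independent.

The same argument applies to the forms $Z(v,u_j)$, which use only coordinates with $v\in U_i$. Hence all $2p$ forms are linearly independent, and the vectors $z_v$ giving the required signs form a nonempty open set. Countably many proper algebraic hypersurfaces cannot cover this set. So we can choose $z_v$ in it while preserving algebraic independence. □

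*Proof of Theorem 3.* Scale the vectors so that $|Z|<1/2$ everywhere. Choose $\varepsilon\in(0,1/2]$ with $|Z|\ge\varepsilon$ on adjacent pairs. Let $A$ be the adjacency matrix of $H$. Lemmas 3 and 4 give a tropical energy $K$ of width $3N$ with $K+A$ separable.

Choose $\mu\ge\max|z_{v,i}|$, and let
$$P(u,v)=\sum_{i=1}^N(z_{u,i}+\mu)(z_{v,i}+\mu)\,[u\in U_i,\ v\notin U_i].$$
This is a sum of $N$ product terms. Each $U_i$ is a union of parts, so $P-Z$ is separable. Therefore $R=(K+A)+(P-Z)$ is separable, and we can write
$$R(u,v)=f(u,\pi_v)+f'(v,\pi_u)\quad\text{on cross pairs}.$$

Choose $C>1$ with $C/2$ at least every value of $f$ and $f'$. For each part $V_b$, take two product terms, both with $x=1$ on $V_b$:

- one with $U=\mathcal V\setminus V_b$ and $x_u=C/2-f(u,b)$ off $V_b$;
- one with $U=V_b$ and $x_v=C/2-f'(v,b)$ off $V_b$.

The sum $P'$ of these $2r$ terms equals $C-R$ on cross pairs. Hence, on cross pairs,
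$$K+P+P'=C-A+Z.$$
This is at most $C-1-\varepsilon$ on edges of $G$, and at least $C-1+\varepsilon$ on all other cross pairs.

Realize $LK$ by (1), with all codes equal to $1$. Realize $L(P+P')$ exactly in $N+2r$ dimensions. Add the $r$ dimensions from Step 3 of Proposition 1, also with codes $1$. All parts are independent, so every pair inside a part is a non-edge and receives infinite energy.

On cross pairs, the energy differs from $L(C-A+Z)$ by at most $3N\log2+r\log(2n)$. For large $L$, the threshold $T=L(C-1)$ therefore models $G$ strictly. The dimension is $4N+3r\le35\kappa$, and Lemma 1 completes the proof. □

## C Lower Bounds for GBC-Box

*Proof of Theorem 6(i).* We use two results from model theory. The real ordered field with exponentiation is o-minimal [19]. In an o-minimal structure, let $\Phi(x;y)$ be a fixed formula in which $y$ has $p$ coordinates. As $y$ varies, the sets $\{x:\Phi(x;y)\}$ cut out $O(s^p)$ subsets of any set of at most $s$ points, with a constant depending only on $\Phi$ [4, Theorem 1.1].

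Fix $d<\kappa/2$. The statement $\mathrm E_{\text{GBC-Box}}(u,v)<T$ is such a formula, with
$$x=(\phi(u),B,\tau,\nu,T),\qquad y=\phi(v)\in\mathbb R^{2d}.$$

Take $s$ source vertices. For each set of $\kappa$ sources, add one sink with exactly those in-neighbors. This DAG has degeneracy at most $\kappa$. An embedding of it in dimension $d$ would give $\binom s\kappa=O(s^{2d})$, with a constant depending only on $d$ and $k$. For large $s$, this fails for all of the finitely many $d<\kappa/2$. □

*Proof of Theorem 6(ii).* We may assume $n\ge3$ and $d\le n$. We first show that only $n^{O(nd)}$ graphs on a fixed vertex set can be modeled in dimension $d$ with the stated codes.

By repeating columns, take $k=n$. There are at most $n(n+1)^{nd}$ choices of $Q$ and $B$. There are at most $(2n)^{2nd}$ ways to order the endpoints in all dimensions, allowing ties. Fix these choices. Each length $\ell_i(v)$ and each intersection length $o_i(u,v)$ is then a fixed linear form in the endpoints, possibly zero.

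With $\theta=e^{-QT}$, the pair $(u,v)$ is an edge exactly when, for some $j$,
$$\prod_{i:\,B_{ij}>0}o_i(u,v)^{QB_{ij}}-\theta\prod_{i:\,B_{ij}>0}\ell_i(v)^{QB_{ij}}>0.$$
These are at most $n^3$ polynomials of degree at most $n^2+1$ in $2nd+1\le n^3$ variables. Repeating some so that there are exactly $n^3$, bound (3) gives $n^{O(nd)}$ possibilities. Multiplying by the number of choices we fixed preserves this bound.

We next count DAGs. Let
$$a=\lfloor n/2\rfloor,\qquad\delta=\min(\Delta,a),\qquad b=\lfloor a/\delta\rfloor.$$
Then $\delta\ge\Delta/2$ and $\delta b\ge n/6$. Also $(2b)^4\ge16b\ge2n/\Delta$.

Take $\delta$ source blocks and $\delta$ sink blocks, all disjoint and of size $b$. Between each source block and each sink block, choose any matching, not necessarily perfect, and direct it toward the sinks. Every resulting graph is a DAG of maximum degree at most $\Delta$. Each pair of blocks offers at least $\max(2,b!)\ge(2b)^{b/4}$ choices. So the logarithm of the number of these DAGs is at least
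$$\frac{\delta^2b}{4}\log(2b)\ \ge\ \frac{n\Delta}{192}\log\frac{2n}{\Delta}.$$
If all of them can be modeled in dimension $d$, this quantity is $O(nd\log n)$. Hence $d=\Omega(D(n,\Delta))$. □
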